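\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\dd}{\bm{d}}
\newcommand{\f}{\bm{f}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Switching Perturbations Limit the Convergence Rate of Polynomial Lyapunov Estimates of Robust Domains of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we bound the speed at which polynomials of degree $k$ can certify the maximal robust domain of attraction of a state-constrained perturbed polynomial system. Suppose that the worst-case perturbation has a nondegenerate switch at one boundary point of this domain. Then every estimate given by a polynomial Lyapunov function misses a set of measure at least $ck^{-4}$ in the plane, and at least $ck^{-4}(\log k)^{-6}$ in higher dimensions. If moreover the system is planar and the boundary is a hyperbolically repelling cycle, then every solution to the semi-definite program of Xue, Wang, Zhan, Wang and She misses measure at least $ck^{-2}$, however its gain is tuned. Each of the exponents $4$ and $2$ is attained on an explicit planar cubic system. The exponent $2$ is attained by feasible, not necessarily optimal, solutions with multipliers of unrestricted degree. On the system attaining $k^{-4}$, rational Lyapunov functions have error $O(e^{-c\sqrt{k}})$.
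\end{abstract}

\section{Introduction}
\label{sec:intro}
The maximal robust domain of attraction $\cR$ of a perturbed system consists of the states from which every perturbation leads to the equilibrium without violating the state constraint. It is usually estimated from inside by a sub-level set of a polynomial. The cost of computing such an estimate grows quickly with the degree, so one would like to know what accuracy a given degree can deliver.

Lyapunov based estimates come in a non-convex and a convex form. The non-convex form searches for a polynomial that decreases along trajectories on one of its own sub-level sets, which is a bilinear problem, e.g., \cite{tan}. Variants use rational Lyapunov functions or invariant sets \cite{vannelli,valmorbida}. The convex form starts from Zubov's equation, which was extended to perturbed systems in \cite{camilli} and to state constraints in \cite{grune}. Xue, Wang, Zhan, Wang and She \cite{xue} relaxed this equation to a semi-definite program. Their main theorem states that suitable solutions exhaust the interior of $\cR$ in measure. Jones and Peet \cite{jones} proved convergence in measure for a related program without perturbations. Neither theorem gives a rate.

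The quantitative results that we know of address other questions. Upper bounds on the error in the optimal values of related hierarchies are given in \cite{korda,schlosser}, and lower bounds of order $k^{-2}$ in static polynomial optimization in \cite{stengle,deklerk}. Polynomial Lyapunov functions may fail to exist globally \cite{akp}, and their least degree is unbounded over switched linear systems \cite{mason,jungers}. Recently, Zhao, Zhao and Gan \cite{zhao} proved that the worst-case least degree on a ball is exponential in a condition number of the system. Their proof, like ours, starts from the order that trajectories impose on the values of a Lyapunov function. These degree bounds are obtained by varying the system. We are not aware of an earlier lower bound on the rate at which polynomial Lyapunov functions exhaust the bounded domain $\cR$ of one fixed system.

In this paper we prove such bounds and show that their exponents cannot be improved. Limited smoothness of Zubov's function does not yield them, because only a level set of the polynomial matters, and the polynomial need not approximate any given function. Limited smoothness of $\partial\cR$ does not yield them either, as Theorem \ref{thm:lem} will show. The obstruction is dynamical. Where the worst-case perturbation switches, a trajectory that keeps the old value first runs along $\partial\cR$ and then enters $\cR$. A Lyapunov function is nearly constant on the first part of a neighbouring trajectory. By analytic continuation, a polynomial of low degree is then nearly constant on the second part too, and hence on a whole layer inside $\cR$.

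Our contributions are the following.
\begin{enumerate}
\item If $\partial\cR$ has a switching point (Definition \ref{def:switch}), then every polynomial Lyapunov estimate of degree $k$ has error at least $ck^{-4}$ in dimension two, and at least $ck^{-4}(\log k)^{-6}$ in higher dimensions (Theorem \ref{thm:lyap}). This covers the convex and the bilinear form alike.
\item If in addition the system is planar and $\partial\cR$ is a repelling cycle (Definition \ref{def:cycle}), then every solution of degree $k$ to the program of \cite{xue} has error at least $ck^{-2}$ (Theorem \ref{thm:sdp}). The tuning of its parameters $\delta,\alpha,R$ is left to future work in \cite{xue}. Our constant is independent of all three, as long as the initial estimate stays in a fixed compact subset of the interior of $\cR$. The hypotheses hold on an open set of cubic systems.
\item On one cubic system the best feasible solutions to that program have error of exact order $k^{-2}$ (Theorem \ref{thm:cycle}). On another, the best polynomial Lyapunov functions have error of exact order $k^{-4}$, while rational ones achieve $O(e^{-c\sqrt k})$ (Theorem \ref{thm:lem}). Here $k$ is the degree of the Lyapunov function; we do not bound the degrees of sum-of-squares multipliers.
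\end{enumerate}

Section \ref{sec:pre} defines the estimates and states our hypotheses. Section \ref{sec:lower} proves the lower bounds, Section \ref{sec:ex} gives the two examples that attain them, and Section \ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}
We describe the estimates in Subsection \ref{sec:est} and the hypotheses on the boundary in Subsection \ref{sec:switch}.

We write $\mathbb{R}_k[\x]$ for the real polynomials of degree at most $k$, $\mu$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. The interior of a set $A$ is $A^\circ$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on the degree or on the polynomial.

\subsection{Estimates of Robust Domains of Attraction}
\label{sec:est}
We work in the setting of \cite{xue}. The system is
\begin{equation}
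\label{eq:sys}
\dot{\x}(t)=\f(\x(t),\dd(t)),\qquad \x(t)\in\mathbb{R}^n,
\end{equation}
where $\f$ is polynomial and $\dd(\cdot)$ is any measurable function with values in a compact basic semi-algebraic set $D$. The state constraint is a bounded set $\cX=\{\x\mid h_j(\x)<1\text{ for all }j\}$, given by finitely many nonnegative polynomials with $h_j(\bm0)=0$. The origin is an equilibrium for all $\dd\in D$ and is uniformly locally exponentially stable. The set $\cR$ consists of the states all of whose trajectories stay in $\cX$ and tend to $\bm0$.

The program of \cite{xue} has the following data: a ball $B=\{\|\x\|^2\le R\}$ with $\overline{\cX}\subset B^\circ$, a gain $\delta>0$, a positive definite polynomial $q$, and a number $\alpha>0$ such that the initial estimate $\cX_\infty=\{q<\alpha\}$ lies in $\cR^\circ$. It minimizes the integral over $B\setminus\cX_\infty$ of a polynomial $u$, subject to sum-of-squares certificates of Putinar type for
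\begin{equation}
\label{eq:sdp}
\left\{
\begin{aligned}
&-\nabla u\cdot\f\ge\delta q\,(1-u)&&\text{on }(B\setminus\cX_\infty)\times D,\\
&u\ge h_j\ \text{ for all }j&&\text{on }\overline{\cX}\setminus\cX_\infty,\\
&u\ge1&&\text{on }B\setminus\cX .
\end{aligned}
\right.
\end{equation}
The only result of \cite{xue} that we use is its soundness theorem \cite[Subsection 3.2]{xue}: if $u$ satisfies \eqref{eq:sdp}, then $\Omega_u=\{\x\in B\mid u(\x)<1\}$ is contained in $\cR$.

Throughout we fix a compact set $S\subset\cR^\circ$ on which nothing has to be certified, and we consider only initial estimates $\cX_\infty\subseteq S$.

\begin{definition}[Lyapunov Estimate]
\label{def:est}
An open set $\Omega\subseteq\cR$ is a \emph{Lyapunov estimate of degree $k$} if there is $u\in\mathbb{R}_k[\x]$ with
\[
u<1\text{ on }\Omega,\qquad u=1\text{ on }\partial\Omega,\qquad \nabla u\cdot\f\le0\text{ on }(\Omega\setminus S)\times D .
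\]
Its \emph{error} is $\operatorname{err}(\Omega)=\mu(\cR^\circ\setminus(\Omega\cup S))$. We write $E_k$ for the infimum of the error over all Lyapunov estimates of degree $k$.
\end{definition}

The definition covers $\Omega_u$ for every polynomial solution to \eqref{eq:sdp}. It also covers the usual estimate by a connected component of a sub-level set of a polynomial Lyapunov function. An estimate of degree $k$ is also one of degree $k+1$, so it suffices to prove our lower bounds for large $k$.

\subsection{Switching Points}
\label{sec:switch}
\begin{definition}[Switching Point]
\label{def:switch}
Let $n\ge2$. A point $\bm p\in\cX$ is a \emph{switching point} if there are $\dd_1,\dd_2\in D$ and real analytic coordinates $(\xi,\y,s)\in\mathbb{R}\times\mathbb{R}^{n-2}\times\mathbb{R}$ centered at $\bm p$ such that, near $\bm p$,
\begin{enumerate}
\item[(a)] $\f(\cdot,\dd_1)=\partial/\partial\xi$;
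\item[(b)] a point with $\xi\le0$ belongs to $\cR^\circ$ if and only if $s>0$;
\item[(c)] on $\{s=0\}$, the $s$-component of $\f(\cdot,\dd_2)$ is $-a(\xi,\y)\,\xi$ with $a$ analytic and positive.
\end{enumerate}
\end{definition}

Conditions (a) and (b) say that before $\xi=0$ the boundary is an analytic hypersurface made of trajectories of $\dd_1$. Condition (c) says that $\dd_2$ becomes worse than $\dd_1$ at $\xi=0$, through a simple zero of the switching function. When $n=2$ the variable $\y$ is absent.

\begin{definition}[Repelling Cycle]
\label{def:cycle}
Let $n=2$ and let $\bm p$ be a switching point. The boundary is a \emph{repelling cycle through $\bm p$} if $\cR^\circ$ is the inside of a $C^1$ Jordan curve $\Gamma\subset\cX$ with the following properties.
\begin{enumerate}
\item[(a)] $\Gamma$ is a closed trajectory made of finitely many arcs, on each of which the perturbation is constant. Its value is $\dd_1$ just before $\bm p$ and $\dd_2$ just after.
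\item[(b)] Fix a smooth transversal at each junction, equal to $\{\xi=0\}$ at $\bm p$, and let nearby trajectories switch on these transversals between the same values. The resulting return map $(0,s)\mapsto(0,P(s))$ satisfies $P'(0)>1$.
\end{enumerate}
\end{definition}

\section{Lower Bounds on the Error}
\label{sec:lower}
Subsection \ref{sec:tools} collects estimates from potential theory. Subsection \ref{sec:lyap} treats arbitrary Lyapunov estimates, and Subsection \ref{sec:sdp} treats solutions to \eqref{eq:sdp}. In this section constants may depend on the system, on $S$ and on $q$, but not on $\delta$, $\alpha$ or $R$.

\subsection{Auxiliary Estimates}
\label{sec:tools}
We use the Remez inequality of Brudnyi and Ganzburg \cite{bg}, combined with Bernstein's bound for the growth of a polynomial off a real cube, in the following form. For each compact $Q\subset\mathbb{C}^n$ there is $C$ such that
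\begin{equation}
\label{eq:remez}
\max_Q|w|\le\big(C/\mu(E)\big)^k\sup_E|w|
\end{equation}
for all $w\in\mathbb{R}_k[\x]$ and all $E\subseteq\cX$ of positive measure. The facts on subharmonic functions used below are in \cite{ransford}. The first lemma is a standard estimate of Phragm\'en--Lindel\"of type.

\begin{lemma}
\label{lem:pl}
Let $A,K\ge0$, and let $U$ be subharmonic near the disc $|z|\le T$. Suppose that $U\le K$ on the disc and $U(z)\le Az^{1/4}$ for $0\le z\le T$. Then
\[
U(z)\le\sqrt2\,A|z|^{1/4}+2K(|z|/T)^{1/2}\qquad\text{for }|z|\le T .
\]
\end{lemma}
\begin{proof}
We may take $T=1$. On the disc slit along $[0,1]$, the function $\sqrt2\,A\operatorname{Re}(-z)^{1/4}$ is harmonic and nonnegative, with boundary value $Az^{1/4}$ on the slit. The harmonic function $\omega(z)=\frac2\pi\arg\frac{1+\sqrt z}{1-\sqrt z}$, where $\operatorname{Im}\sqrt z>0$, equals $0$ on the slit and $1$ on the circle, and $\omega(z)\le2|z|^{1/2}$. By the maximum principle, $U\le\sqrt2\,A\operatorname{Re}(-z)^{1/4}+K\omega$.
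\end{proof}

\begin{lemma}
\label{lem:zero}
Let $A,K\ge0$ and $0<\eps\le T/4$. Let $F$ be holomorphic near the disc $|z|\le T$, with $F(0)=1$ and $|F|\le e^K$ on the disc. Suppose that $|F(z)|\le2\exp\big(A(\eps+z)^{1/4}\big)$ for $0\le z\le T$, and that $F$ has a zero with $|z|\le\eps$. Then
\[
A\eps^{1/4}+K(\eps/T)^{1/2}\ge1/6 .
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:pl} to $\log|F/2|-A\eps^{1/4}$. On the circle $|z|=4\eps$ it gives $\log|F|\le\log2+3A\eps^{1/4}+4K(\eps/T)^{1/2}$. By Jensen's formula, the maximum of $\log|F|$ on that circle is at least $\log4$. Finally, $(\log2)/4>1/6$.
\end{proof}

The next lemma is needed only when $n\ge3$. It is a simple variant of an estimate of Donnelly and Fefferman \cite{df}.

\begin{lemma}
\label{lem:typ}
Fix $l\ge1$ and $r_0>0$, and let $I=[-r_0,r_0]^l$. There are $c,C>0$ with the following property. Let $F$ be holomorphic on $\{\y\in\mathbb{C}^l\mid\|\y\|_\infty<5r_0\}$, with $|F|\le1$ and $\max_I|F|\ge e^{-K}$ for some $K\ge2$. Put $\rho=c/(K\log K)$. Then all $\y\in I$ outside a set of measure at most $\mu(I)/10$ satisfy
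\[
|F(\y)|\ge e^{-CK}\quad\text{and}\quad|F(\y+\bm v)|\le2|F(\y)|\ \text{ for all }\bm v\in\mathbb{C}^l,\ \|\bm v\|_\infty\le\rho .
\]
\end{lemma}
\begin{proof}
Let $U\le0$, $U\not\equiv-\infty$, be subharmonic on $|z|<4r_0$, and let $J=[-r_0,r_0]$. By the Riesz representation and Harnack's inequality,
\[
U(z)=H(z)+\int_{|\zeta|\le3r_0}\log|z-\zeta|\,d\nu(\zeta),
\]
where the mass of the positive measure $\nu$ and the maximum of $|H|+|\nabla H|$ on $|z|\le2r_0$ are at most $C\inf_J|U|$. For small $\rho$ we have $\int_J\log(1+\rho/|y-\zeta|)\,dy\le C\rho\log(1/\rho)$, uniformly in $\zeta$. Hence
\begin{equation}
\label{eq:onevar}
\int_J|U|\le C\inf_J|U|,\qquad
\int_J\Big(\max_{|v|\le\rho}U(y+v)-U(y)\Big)dy\le C\rho\log(1/\rho)\inf_J|U| .
\end{equation}

Put $U_0=\log|F|$. The first inequality, applied in each variable in turn, gives $\int_I|U_0|\le CK$. Let $U_i(\y)$ be the maximum of $U_0(\y+\bm v)$ over $|v_1|,\dots,|v_i|\le\rho$ and $v_{i+1}=\dots=v_l=0$. Then $U_0\le U_i\le0$, and $U_{i-1}$ is subharmonic in $y_i$. The second inequality in \eqref{eq:onevar}, applied in $y_i$, gives $\int_I(U_i-U_{i-1})\le CK\rho\log(1/\rho)$. Thus $\int_I(U_l-U_0)$ is as small as we wish when $c$ is small, uniformly in $K$. Markov's inequality for $|U_0|$ and for $U_l-U_0$ finishes the proof.
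\end{proof}

\subsection{Polynomial Lyapunov Functions}
\label{sec:lyap}
Let $\bm p$ be a switching point. Choose $r_0\in(0,1)$ so that the inverse coordinate map is holomorphic near the closed complex polydisc of radius $5r_0$. We also require that the real points of this polydisc, which we call the \emph{chart}, lie in $\cX\setminus S$ and satisfy Definition \ref{def:switch}.

Fix $\vartheta\in(0,1)$ so small that the $\xi$-component of $(1-\vartheta)\f(\cdot,\dd_1)+\vartheta\f(\cdot,\dd_2)$ lies in $[1/2,2]$ on the chart. We call the integral curves of this field \emph{crossing curves} and parametrize them by $\xi$. They satisfy
\begin{equation}
\label{eq:cross}
\Big\|\frac{d\y}{d\xi}\Big\|_\infty\le C,\qquad \frac{ds}{d\xi}=-\tilde a(\xi,\y)\,\xi+O(|s|),\qquad\tilde a\ge a_0>0 .
\end{equation}
After decreasing $r_0$ we therefore have
\begin{equation}
\label{eq:up}
ds/d\xi\ge a_0r_0/2\qquad\text{for }-4r_0\le\xi\le-r_0,\quad|s|\le r_0^2 .
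\end{equation}

Let $\Omega$ be a Lyapunov estimate of degree $k$, and write $w=1-u$ in the coordinates $(\xi,\y,s)$. Within the chart, $w$ is nondecreasing along $\xi$-lines and crossing curves as long as they stay in $\Omega$. Since $w>0$ on $\Omega$ and $w=0$ on $\partial\Omega$, \emph{such a curve cannot leave $\Omega$ as $\xi$ increases}. Moreover $(0,\y,0)\notin\Omega$, so
\begin{equation}
\label{eq:haszero}
(0,\y,\eps)\in\Omega\quad\Longrightarrow\quad w(0,\y,\cdot)\text{ has a zero in }[0,\eps].
\end{equation}
For $0<r\le r_0$, let $Q_r$ be the complex polydisc $|\xi|\le r$, $\|\y\|_\infty\le5r_0$, $|s|\le2r^2$. The following lemma is the central step. It bounds $w$ at depth $s$ by $w$ at a much smaller depth $\eps$.

\begin{lemma}
\label{lem:key}
There are $C_0\ge1$ and $\kappa>0$, with $C_0\kappa^{1/4}\le1/2$, such that the following holds for all $0<r\le r_0$. Let $M\ge\max_{Q_r}|w|$, $0<\eps\le s\le\kappa r^2$ and $\|\y\|_\infty\le r_0$. Suppose that $(0,\y,s)\in\Omega$, and that $(-r,\y',\eps)\in\Omega$ for all real $\y'$ with $\|\y'-\y\|_\infty\le C_0\sqrt s$. Then one of these $\y'$ satisfies
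\begin{equation}
\label{eq:key}
\log\frac{w(0,\y,s)}{w(0,\y',\eps)}\le C_0\Big(\frac{s}{r^2}\Big)^{1/4}\log\frac{M}{w(0,\y',\eps)} .
\end{equation}
\end{lemma}
\begin{proof}
Follow the crossing curve from $(0,\y,s)$. By \eqref{eq:cross}, its last coordinate is at most $e^{C\xi}(s-c\xi^2)$ as long as it is positive. For small $\kappa$ the curve thus reaches a point $(\xi',\y',\eps)$ with $0\le\xi'\le C\sqrt s\le r$ and $\|\y'-\y\|_\infty\le C\sqrt s$. By monotonicity,
\[
w(0,\y,s)\le w(\xi',\y',\eps).
\]
We take $C_0$ larger than these constants $C$. Then the segment $[-r,0]\times\{(\y',\eps)\}$ lies in $\Omega$, so $0<w\le w(0,\y',\eps)$ on it. Apply Lemma \ref{lem:pl}, with $A=0$ and $T=r$, to $z\mapsto\log\big(|w(-z,\y',\eps)|/w(0,\y',\eps)\big)$. At $z=-\xi'$ it gives
\[
\log\frac{w(\xi',\y',\eps)}{w(0,\y',\eps)}\le2\Big(\frac{\xi'}{r}\Big)^{1/2}\log\frac{M}{w(0,\y',\eps)} .
\]
This proves \eqref{eq:key} for large $C_0$. We then decrease $\kappa$ so that $C_0\kappa^{1/4}\le1/2$.
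\end{proof}

In the plane we record two consequences, which will also be used in Subsection \ref{sec:sdp}.

\begin{lemma}
\label{lem:plane}
Let $n=2$, $0<r\le r_0$ and $0<\eps\le\kappa r^2/8$, and put $\Pi=[-r,0]\times[\eps,\kappa r^2]$. There is $c>0$, independent of $r$ and $\eps$, such that:
\begin{enumerate}
\item If $\Pi\not\subset\Omega$, then $\operatorname{err}(\Omega)\ge c\eps$.
\item If $\Pi\subset\Omega$, put $M=\max_{Q_r}|w|$ and $K=\log(M/w(0,\eps))$. Then
\begin{equation}
\label{eq:plane}
0<w\le Me^{-K/2}\ \text{ on }\Pi,\qquad\text{and}\qquad K^4\eps\ge cr^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
1. If $(\xi_0,s_0)\in\Pi\setminus\Omega$, then the segment $[-4r_0,-r_0]\times\{s_0\}$ is disjoint from $\Omega$. Put $a_1=\min\{1,a_0\}$. By \eqref{eq:up}, every crossing curve that starts in $[-4r_0,-3r_0]\times(s_0-a_1\eps,s_0)$ meets this segment. Hence that rectangle is disjoint from $\Omega$. It lies in $\cR^\circ\setminus S$ and has measure at least $c\eps$.

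2. By Lemma \ref{lem:key},
\[
\log\big(w(0,s)/w(0,\eps)\big)\le C_0K(s/r^2)^{1/4}\le K/2\qquad\text{for }\eps\le s\le\kappa r^2 .
\]
Together with monotonicity in $\xi$, this gives the first claim. By \eqref{eq:haszero}, Lemma \ref{lem:zero} applies to $F(z)=w(0,\eps+z)/w(0,\eps)$, with $T=\kappa r^2/2$ and $A=C_0Kr^{-1/2}$. Both terms in its conclusion are at most $CK(\eps/r^2)^{1/4}$, which gives the second claim.
\end{proof}

\begin{theorem}
\label{thm:lyap}
Suppose that system \eqref{eq:sys} has a switching point. Then there is $c>0$ such that, for all $k\ge2$,
\[
E_k\ge ck^{-4}\quad\text{if }n=2,\qquad\qquad E_k\ge ck^{-4}(\log k)^{-6}\quad\text{if }n\ge3 .
\]
\end{theorem}
\begin{proof}
\emph{The case $n=2$.} Use Lemma \ref{lem:plane} with $r=r_0$. If $\Pi\subset\Omega$, then \eqref{eq:remez} and \eqref{eq:plane} give $M\le C^kMe^{-K/2}$. Hence $K\le Ck$, and so $\eps\ge c_1k^{-4}$ for some $c_1>0$. For $\eps=\min\{c_1/2,\kappa/8\}k^{-4}$ we must therefore have $\Pi\not\subset\Omega$, and $\operatorname{err}(\Omega)\ge c\eps$.

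\emph{The case $n\ge3$.} One missing point no longer forces a large missing set, so we argue at a typical point. Let $I=[-r_0,r_0]^{n-2}$ and $\eps_0=c_0k^{-4}(\log k)^{-6}$. We show that, for small $c_0$ and large $k$, the set $\Omega$ misses at least one tenth of the box
\[
\Pi_0=[-4r_0,-3r_0]\times I\times[\eps_0,2\eps_0]\subset\cR^\circ\setminus S ,
\]
measured in the coordinates $(\xi,\y,s)$. This implies the theorem. Suppose that it is false. The constants below do not depend on $c_0$, although the threshold for $k$ does.

Let $M$ be the maximum of $|w|$ on the complex polydisc of radius $5r_0$. At least four fifths of the slices $\{\xi\}\times I\times\{s\}$ of $\Pi_0$ have half or more of their measure in $\Omega$. The points of $\Omega$ on these slices form a set of measure at least $c\eps_0$. By \eqref{eq:remez}, for large $k$ one of these points has $w\ge Me^{-K}$, where $K=5k\log k$. Let $\{\xi_0\}\times I\times\{\eps\}$ be its slice.

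By monotonicity in $\xi$, Lemma \ref{lem:typ} applies both to $w(\xi_0,\cdot,\eps)/M$ and to $w(0,\cdot,\eps)/M$. Choose $\y_0\in I$ outside the two exceptional sets with $(\xi_0,\y_0,\eps)\in\Omega$. By Jensen's formula on complex lines through $\y_0$, we have $w(\xi_0,\y,\eps)\neq0$ for $\|\y-\y_0\|_\infty<\rho/2$. Since $w=0$ on $\partial\Omega$, the real points among these lie in $\Omega$. Consequently
\begin{equation}
\label{eq:tube}
(\xi,\y,\eps)\in\Omega\qquad\text{for }-3r_0\le\xi\le0,\quad\|\y-\y_0\|_\infty<\rho/2 .
\end{equation}

Put $T=\rho^2/(16C_0^2)$. For large $k$ we have $\eps\le T/4$ and $2T\le\kappa r_0^2$. Let $\eps\le s\le2T$. By \eqref{eq:up}, the crossing curve through $(-r_0,\y_0,s)$, followed backwards, reaches the level $\eps$ within distance $Cs$. For large $k$ it does so inside the set \eqref{eq:tube}. Hence $(-r_0,\y_0,s)$ and $(0,\y_0,s)$ belong to $\Omega$.

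Since $C_0\sqrt s<\rho/2$, Lemma \ref{lem:key} applies with $r=r_0$. The upper bound that \eqref{eq:key} gives for $w(0,\y_0,s)$ increases with $w(0,\y',\eps)$. By the choice of $\y_0$, we have $w(0,\y',\eps)\le2w(0,\y_0,\eps)$ and $w(0,\y_0,\eps)\ge Me^{-CK}$. Therefore
\[
0<w(0,\y_0,s)\le2\exp\big(CKs^{1/4}\big)\,w(0,\y_0,\eps)\qquad\text{for }\eps\le s\le2T .
\]
By \eqref{eq:haszero}, Lemma \ref{lem:zero} applies to $F(z)=w(0,\y_0,\eps+z)/w(0,\y_0,\eps)$. It gives $K\eps^{1/4}+K\eps^{1/2}/\rho\ge c$, so
\[
2\eps_0\ge\eps\ge cK^{-4}(\log K)^{-2}\ge ck^{-4}(\log k)^{-6}.
\]
This is a contradiction when $c_0$ is small.
\end{proof}

\subsection{Analysis of \eqref{eq:sdp}}
\label{sec:sdp}
The constraints \eqref{eq:sdp} are convex because the differential inequality is imposed on a fixed set, which includes points outside $\cR$. Near a repelling cycle this limits the growth of $|1-u|$ outside $\cR$. As a result, Lemma \ref{lem:plane} can be used at the scale $r=1/k$ with $K$ bounded independently of $k$.

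Assume that the boundary is a repelling cycle through $\bm p$, and fix a compact neighbourhood $N\subset\cX\setminus(S\cup\{\bm0\})$ of $\Gamma$. By Definition \ref{def:cycle} there are $s_1,L>0$, $t_0>1$ and $1<\gamma_1<\gamma_2$ such that the following hold for $|\xi|,|s|\le s_1$.
\begin{enumerate}
\item[(C1)] If $s\le-L\xi^2$, then $(\xi,s)\notin\cR^\circ$. Indeed, the arc of $\Gamma$ that leaves $\bm p$ is analytic and tangent to $\{s=0\}$.
\item[(C2)] We have $\gamma_1\le P'(s)\le\gamma_2$, and some trajectory in $N$ leads from $(0,s)$ to $(\xi,P(s))$ in a time between $1/t_0$ and $t_0$. It goes once around the cycle, with its last arc shortened or prolonged.
\end{enumerate}

Let $u\in\mathbb{R}_k[\x]$ satisfy \eqref{eq:sdp}, and put $w=1-u$. Let $\lambda_-$ and $\lambda_+$ be the minimum and the maximum of $\delta q$ on $N$, and put $\Lambda=1+\lambda_+$. The ratio $\lambda_+/\lambda_-$ does not depend on $\delta$. Along a trajectory in $N$ from $\x$ to $\x'$, the first constraint gives
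\begin{equation}
\label{eq:gron}
w(\x')\ge w(\x)\exp\Big(\int\delta q\,dt\Big).
\end{equation}

\begin{lemma}
\label{lem:doubling}
Let $r=1/k$ and $m_0=\max_{-r^2\le s\le0}|w(0,s)|$. For $k\ge C$ we have $\max_{Q_r}|w|\le e^{C\Lambda}m_0$.
\end{lemma}
\begin{proof}
Consider a real point with $|\xi|\le s_1$ and $-s_1\le s\le-L\xi^2$. Then $w(\xi,s)\le0$, by (C1) and soundness. By (C2), $s=P^j(s')$ for some $s'\in[-r^2,0]$ and some $j$ with $1\le j\le C(1+\log(1+k^2|s|))$. Hence \eqref{eq:gron} gives
\[
|w(\xi,s)|\le m_0e^{jt_0\lambda_+}.
\]
If $m_0=0$, then $w\equiv0$ and we are done. Otherwise define, on a fixed small complex bidisc $|\xi|,|\sigma|\le r_1$,
\[
U(\xi,\sigma)=\log\big(|w(\xi,-L\xi^2-\sigma)|/m_0\big).
\]
Bounding the logarithm by a fourth root, we get
\[
U(\xi,\sigma)\le C\Lambda\big(1+(k^2\xi^2)^{1/4}+(k^2\sigma)^{1/4}\big)\qquad\text{for real }\xi\text{ and }\sigma\ge0 .
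\]
In particular $U\le C\Lambda k$ on a fixed real set of positive measure. By \eqref{eq:remez}, $U\le C\Lambda k$ on the whole bidisc.

For real $\xi$, apply Lemma \ref{lem:pl} in the variable $\sigma$ to $U-C\Lambda(1+(k^2\xi^2)^{1/4})$. It gives
\[
U(\xi,\sigma)\le C\Lambda\big(1+(k^2\xi^2)^{1/4}\big)\qquad\text{for real }\xi\text{ and complex }|\sigma|\le(L+2)r^2 .
\]
For such $\sigma$, apply Lemma \ref{lem:pl} again, now to the subharmonic function $z\mapsto\max_\pm U(\pm\sqrt z,\sigma)-C\Lambda$. It gives $U(\xi,\sigma)\le C\Lambda$ for complex $|\xi|\le r$. The corresponding points $(\xi,-L\xi^2-\sigma)$ cover $Q_r$.
\end{proof}

\begin{theorem}
\label{thm:sdp}
Let $n=2$, and suppose that the boundary is a repelling cycle through a switching point. There is $c>0$, depending only on the system, $S$ and $q$, such that
\[
\operatorname{err}(\Omega_u)\ge ck^{-2}
\]
for all $k\ge1$, all admissible $\delta,\alpha,R$ with $\cX_\infty\subseteq S$, and all $u\in\mathbb{R}_k[\x]$ satisfying \eqref{eq:sdp}.
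\end{theorem}
\begin{proof}
Let $k$ be large, $r=1/k$, and $\eps=\eps_1r^2$ with $0<\eps_1\le\kappa/8$. By the first part of Lemma \ref{lem:plane}, it suffices to show that $\Pi\subset\Omega_u$ implies $\eps_1\ge c$.

Assume that $\Pi\subset\Omega_u$, and let $M$ and $K$ be as in that lemma. The function $|w(0,\cdot)|$ is at most $M$ on the disc $|s|\le2r^2$, and at most $Me^{-K/2}$ on the interval $[\kappa r^2/2,\kappa r^2]$. Seen from $[-r^2,0]$, this interval has harmonic measure at least a positive constant, which by scaling is independent of $r$. The two-constants theorem gives $m_0\le Me^{-cK}$. With Lemma \ref{lem:doubling} we conclude that
\[
K\le C\Lambda .
\]

If $\lambda_-\le1$, then $\Lambda\le C$, and \eqref{eq:plane} gives $\eps_1\ge c$.

If $\lambda_->1$, then $K\le C\lambda_-$. Start at $(0,\eps)$ and go $j=\lfloor\log(1/\eps_1)/\log\gamma_2\rfloor$ times around the cycle. Since $P^j(\eps)\le r^2$, inequality \eqref{eq:gron} gives
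\[
M\ge w(0,P^j(\eps))\ge e^{j\lambda_-/t_0}\,w(0,\eps).
\]
Thus $j\le t_0K/\lambda_-\le C$, and again $\eps_1\ge c$.
\end{proof}

\begin{remark}
The proof uses neither the objective of the program nor its sum-of-squares multipliers. It uses the weight $\delta q$ only through $\lambda_-$ and $\lambda_+$. The bound therefore persists if $q$ is replaced, in the differential inequality, by any fixed continuous function of $(\x,\dd)$ that is positive for $\x\ne\bm0$.
\end{remark}

\section{Examples and Discussions}
\label{sec:ex}
In this section we show that the exponents in Theorems \ref{thm:lyap} and \ref{thm:sdp} are attained. Both constructions use the entire functions
\[
\varphi(\tau)=\sum_{j\ge0}\frac{\tau^j}{(2j+3)!}=\frac1\tau\Big(\frac{\sinh\sqrt\tau}{\sqrt\tau}-1\Big),\qquad\psi(\tau)=\int_{-\infty}^\tau\varphi^4 .
\]
The function $\varphi$ is positive on $\mathbb{R}$. It is asymptotic to $1/|\tau|$ at $-\infty$ and to $e^{\sqrt\tau}/(2\tau^{3/2})$ at $+\infty$. Together with the series, this gives the following properties.
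\begin{enumerate}
\item[(P1)] $|\psi(\tau)|+|\psi'(\tau)|\le Ce^{C\sqrt{|\tau|}}$ for $\tau\in\mathbb{C}$.
\item[(P2)] $\psi$ and $\psi'$ are positive on $\mathbb{R}$. As $\tau\to-\infty$, $\psi'\sim|\tau|^{-4}$ and $\psi\sim|\tau|^{-3}/3$.
\item[(P3)] As $\tau\to+\infty$, $\psi\to\infty$ and $\tau\psi'/\psi\to\infty$.
\item[(P4)] For each $a\ge0$ there is $C_a$ such that $\psi'(\tau_1)\le C_a\psi'(\tau_2)$ whenever $\tau_1\le\tau_2+a$.
\end{enumerate}
We pass to polynomials by the classical Bernstein--Walsh truncation, which follows from Cauchy's estimates.
\begin{enumerate}
\item[(T)] Let $G$ be holomorphic and bounded by $e^{Ck}$ on a fixed polydisc. On any fixed smaller concentric polydisc, a Taylor polynomial of degree $O(k)$ approximates $G$ and its first derivatives within $e^{-k}$.
\end{enumerate}
It suffices to construct functions of degree $O(k)$ for large $k$, since rescaling $k$ changes only the constants. A dot denotes the derivative along $\f(\cdot,d)$.

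\begin{example}
\label{ex:cycle}
Consider
\begin{equation}
\label{eq:cycle}
\begin{aligned}
\dot x_1&=-x_2+x_1(x_1^2+x_2^2-1+d\,x_1x_2),\\
\dot x_2&=\phantom{-}x_1+x_2(x_1^2+x_2^2-1+d\,x_1x_2),
\end{aligned}
\end{equation}
with $D=\{d\mid d^2\le1\}$ and $\cX=\{h_1<1\}$, where $h_1=\|\x\|^2/2$. In terms of the polar angle $\theta$ and $z=\|\x\|^{-2}$, the system reads $\dot\theta=1$, $\dot z=2z-2-d\sin2\theta$. Put
\[
g(\theta)=2+|\sin2\theta|,\qquad z_*(\theta)=\int_0^\infty e^{-2t}g(\theta+t)\,dt\in[1,3/2],\qquad b=z-z_*(\theta).
\]
Then $z_*'=2z_*-g$ is Lipschitz. We have $\dot b\ge2b$, with equality for $d=\operatorname{sign}\sin2\theta$. Hence $\cR=\{b>0\}\cup\{\bm0\}$.

Let $z_1$ be the analytic continuation of $z_*|_{[-\pi/2,0]}$, and take $\xi=\theta$ and $s=e^{-2\theta}(z-z_1(\theta))$. Then $\dot s=0$ for $d_1=-1$, and $\dot s=-2e^{-2\theta}\sin2\theta$ for $d_2=1$. So the boundary point with $\theta=0$ is a switching point. The boundary is a repelling cycle through it, with $P(s)=e^{4\pi}s$.
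\end{example}

\begin{theorem}
\label{thm:cycle}
For system \eqref{eq:cycle}, fix any admissible $q,\delta,\alpha,R$ with $\cX_\infty\subseteq S$. The infimum of $\operatorname{err}(\Omega_u)$ over the feasible solutions $u\in\mathbb{R}_k[\x]$ to the semi-definite program of \cite{xue}, with multipliers of unrestricted degree, lies between $ck^{-2}$ and $Ck^{-2}$.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{thm:sdp}. In the rest of the proof constants may depend on $q,\delta,\alpha,R$. We would like to use $\psi(k^2b)$, but $b$ is not analytic. We average over analytic minorants of $b$ instead.

\emph{Construction.} Let $L_1,A,A_1\ge1$ be constants, to be chosen in this order, and put $\ell=A_1k$. Let $\nu$ be the probability measure on $[-\pi,\pi]$ with density proportional to $\psi'(-\ell^2(1-\cos\beta))$. By (P2), its density is comparable to $\ell(1+\ell|\beta|)^{-8}$. Let $\Delta(\theta)$ be the distance from $\theta$ to $\frac\pi2\mathbb{Z}$, and put
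\[
H(\theta)=A\ell^{-1}(1+\ell\Delta(\theta))^{-2},\qquad Y(\theta)=\int_0^\infty e^{-2t}H(\theta+t)\,dt .
\]
Then $Y'=2Y-H$ and $0\le Y\le CA\ell^{-2}$. Whatever $A$ is, we choose $A_1$ so that $Y\le k^{-2}$. With $\phi=\theta-\beta$, define
\[
b_\beta=z-z_*(\phi)-z_*'(\phi)\sin\beta-L_1(1-\cos\beta)-Y(\phi),\qquad W=\int\psi(k^2b_\beta)\,d\nu(\beta).
\]
Since $z_*'$ is Lipschitz, for large $L_1$ we have
\begin{equation}
\label{eq:bb}
b-k^{-2}-C\beta^2\le b_\beta\le b .
\end{equation}

\emph{The differential inequality.} Keep $\beta$ fixed. If $\phi\notin\frac\pi2\mathbb{Z}$, then $\dot z\ge2z-g(\theta)$ and $z_*''=2z_*'-g'$ give $\dot b_\beta\ge2b_\beta+G_\beta$, where
\[
G_\beta=H(\phi)+2L_1(1-\cos\beta)+\big[g(\phi)+g'(\phi)\sin\beta-g(\theta)\big].
\]
The bracket is always at least $-4|\beta|$. If $|\beta|<\Delta(\theta)$, then $g$ is smooth between $\phi$ and $\theta$, and the bracket is at least $-C\beta^2$. For large $L_1$ it follows that
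\[
G_\beta\ge H(\phi)-4|\beta|\,\mathbf{1}_{\{|\beta|\ge\Delta(\theta)\}} .
\]
By \eqref{eq:bb} and (P4), we have $\psi'(k^2b_\beta)\le C\psi'(k^2b)$ for all $\beta$, and $\psi'(k^2b_\beta)\ge c\psi'(k^2b)$ for $|\beta|\le1/\ell$. Keeping the term $H(\phi)$ only on the latter interval, we obtain
\[
\int\psi'(k^2b_\beta)\,G_\beta\,d\nu\ge(cA-C)\,\psi'(k^2b)\,\ell^{-1}(1+\ell\Delta(\theta))^{-2}.
\]
Here $c$ and $C$ are independent of $A$ and $A_1$. We fix $A$ so that the right side is nonnegative.

By (P2) and (P3), the function $2\tau\psi'(\tau)-(\max_B\delta q)\,\psi(\tau)$ is bounded below on $\mathbb{R}$. The integrand of $W$ is locally Lipschitz, so we may differentiate under the integral. This gives
\[
\dot W\ge\int2k^2b_\beta\,\psi'(k^2b_\beta)\,d\nu\ge\delta qW-C\qquad\text{on }(B\setminus\cX_\infty)\times D .
\]
By \eqref{eq:bb} we also have $W\le\psi(0)$ where $b\le0$, and $W\ge c\psi(k^2b-C)$ everywhere. Recall that $\delta q\ge\delta\alpha$ off $\cX_\infty$. Hence there are constants $A_2$ and $A_3$ such that $w_0=W-A_2$ satisfies, on $B\setminus\cX_\infty$ and for all $d\in D$,
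\begin{equation}
\label{eq:margins}
\dot w_0-\delta qw_0\ge2,\qquad w_0\le-2\ \text{ if }b\le0,\qquad w_0\ge2\ \text{ if }b\ge A_3k^{-2}.
\end{equation}

\emph{Passing to a polynomial.} Write $W$ as an integral over $\phi\in[0,2\pi]$. For fixed $\phi$, the argument of $\psi$ and the argument of $\psi'$ in the density of $\nu$ are affine in $(z,\cos\theta,\sin\theta)$, with coefficients $O(k^2)$. The normalizing factor of $\nu$ is $O(k)$. Substitute
\[
(z,\cos\theta,\sin\theta)=(\varrho^{-1},\,x_1\varrho^{-1/2},\,x_2\varrho^{-1/2}),
\]
and treat $\varrho$ as an independent variable. Let $\varrho_0>0$ be the minimum of $\|\x\|^2$ on $B\setminus\cX_\infty$. By (P1), we obtain a holomorphic function bounded by $e^{Ck}$ on the polydisc $|x_1|,|x_2|\le2\sqrt R$, $|\varrho-R|\le R-\varrho_0/2$. Apply (T) and put $\varrho=\|\x\|^2$. For large $k$ this gives a polynomial $w$ of degree $O(k)$ that satisfies \eqref{eq:margins} with $1$ in place of $2$.

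Let $u=1-\gamma w$, where $\gamma>0$ is so small that $u>1/2$ on $B$. We have $h_1\le1/2$ on $\cR$ and $u>1$ on $B\setminus\cR$, so all inequalities in \eqref{eq:sdp} hold strictly. The generators in the program include $R-\|\x\|^2$ and, for the first constraint, $1-d^2$. Putinar's theorem \cite{putinar} therefore supplies the multipliers. Finally,
\[
\cR\setminus(\Omega_u\cup\cX_\infty)\subset\{0<b<A_3k^{-2}\},
\]
and the latter set has measure $O(k^{-2})$.
\end{proof}

\begin{remark}
The lower bound is caused by the perturbation. If $D=\{0\}$ in \eqref{eq:cycle}, then $u=\|\x\|^2$ solves \eqref{eq:sdp} with $q=\|\x\|^2$ and $\delta=2$, and $\Omega_u=\cR$.
\end{remark}

\begin{remark}
\label{rem:open}
Consider systems that are cubic in $\x$, affine in $d$ and zero at $\x=\bm0$. Theorem \ref{thm:sdp} applies to all of them whose coefficients are close to those of \eqref{eq:cycle}. Indeed, $\|\x\|$ still decays exponentially where $z\ge4$. On $1/2\le z\le4$ we have $\dot\theta>0$, and the slopes $dz/d\theta=F_\pm(z,\theta)$ for $d=\pm1$ are $C^1$-close to $2z-2\mp\sin2\theta$. All other slopes lie between these two. The function $F=\min\{F_+,F_-\}$ increases in $z$ at rate at least $1$, is negative at $z=3/4$ and is positive at $z=2$. The backward return map of $z'=F$ is thus a contraction of $[3/4,2]$. Its fixed point gives a repelling periodic solution that is $C^1$-close to $z_*$ and, by comparison, bounds $\cR$. Along this solution $F_+-F_-$ has four simple zeros, which are switching points.
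\end{remark}

\begin{example}
\label{ex:lem}
Consider
\begin{equation}
\label{eq:lem}
\dot x_1=-x_1(1-x_1^2),\qquad \dot x_2=-x_2\big(1-2d\,x_1^2-(1-d)x_2^2\big),
\end{equation}
with $D=[0,1]$ and $\cX=\{\|\x\|^2<3\}$. Put $\zeta=1-2x_1^2$ and $\eta=1-x_2^2$, so that $\zeta\in[-5,1]$ and $\eta\le1$ on $\cX$. Then
\[
\dot\zeta=1-\zeta^2,\qquad\dot\eta=2(1-\eta)\big(d\,\zeta+(1-d)\eta\big).
\]
Let $\zeta_-=\max\{-\zeta,0\}$ and $b=\eta-\zeta_-^2$. On $\{b>0\}$ we have $|x_1|,|x_2|<1$ and
\begin{equation}
\label{eq:eta}
\dot\eta\ge-2|\zeta|(1-\zeta^2)\ \text{ if }\zeta\le0,\qquad\dot\eta\ge2(1-\eta)\min\{\zeta,\eta\}\ \text{ if }\zeta\ge0 .
\end{equation}
There $b$ is nondecreasing, and $\zeta$ and $\eta$ tend to $1$. On the other hand, choose $d=1$ while $\zeta<0$ and $d=0$ afterwards. Then $\dot b=2|\zeta|b$ and $\dot b=2(1-\eta)b$, respectively, so the inequality $b\le0$ persists. Hence $\cR=\{b>0\}$.

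Near $\bm p=(1/\sqrt2,1)$, take $\xi=\operatorname{artanh}\zeta$ and $s=(\eta-\zeta^2)/(1-\zeta^2)$. For $d_1=1$ we have $\dot\xi=1$ and $\dot s=0$. For $d_2=0$ we have $\dot s=-2\zeta(1-\zeta)$ on $\{s=0\}$. So $\bm p$ is a switching point.
\end{example}

We call $u$ a \emph{strict Lyapunov function for $\Omega$} if $\Omega=\{\x\in\cX\mid u(\x)<1\}$, $\overline\Omega\subset\cR$, $u(\bm0)=0$, and $u>0$ and $\dot u<0$ on $\overline\Omega\setminus\{\bm0\}$ for all $d\in D$.

\begin{theorem}
\label{thm:lem}
For system \eqref{eq:lem} and all large $k$, the following hold.
\begin{enumerate}
\item We have $ck^{-4}\le E_k\le Ck^{-4}$. The upper bound is attained by a strict polynomial Lyapunov function.
\item There is a strict rational Lyapunov function for a set $\Omega$ with $\mu(\cR\setminus\Omega)\le Ce^{-c\sqrt k}$. Its numerator and its everywhere positive denominator have degree at most $k$.
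\end{enumerate}
\end{theorem}
\begin{proof}
The function $b$ is $C^1$, and its gradient does not vanish on the compact curve $\{b=0\}$. Hence $\mu\{0<b<\eps\}\le C\eps$. In both parts we construct a function $w$ such that, within $\cX$,
\begin{equation}
\label{eq:goal}
\{b\ge8\eps\}\subset\{w>0\}\subset\{w\ge0\}\subset\{b>0\},\qquad\dot w>0\ \text{ on }\{w\ge0\}\setminus\{\bm0\}.
\end{equation}
All trajectories in $\cR$ tend to $\bm0$, so $u=1-w/w(\bm0)$ is then a strict Lyapunov function for a set that misses measure $O(\eps)$.

1. The lower bound is Theorem \ref{thm:lyap}. By (P2) and (P3), for a large constant $A$ we have
\[
\begin{aligned}
&A\ge\tfrac54\,\tau^2\psi\quad\text{and}\quad(\tau^2+A)\psi'\ge\tfrac54\cdot2|\tau|\psi(1+\psi)&&\text{for }\tau\le0,\\
&(\tau^2+A)\psi'\ge\tfrac54\cdot2\tau(1+\psi)&&\text{for }\tau\ge0 .
\end{aligned}
\]
For the second inequality, note that $\tau^2\psi'/(2|\tau|\psi)\to3/2$ as $\tau\to-\infty$. On $[-5,1]$, the function $\zeta\mapsto\psi(k^2\zeta)$ and its derivative are at least $ck^{-6}$. By (P1) and (T), there is a polynomial $\Psi$ of degree $O(k)$ such that $\Psi$ and $\Psi'$ approximate these two functions with relative error $o(1)$. Put $\eps=Ak^{-4}$. For large $k$ we then have $\Psi,\Psi'>0$ on $[-5,1]$, and
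\begin{equation}
\label{eq:Psi}
\begin{aligned}
&\eps>\zeta^2\Psi\quad\text{and}\quad(\zeta^2+\eps)\Psi'>2|\zeta|\Psi(1+\Psi)&&\text{for }-5\le\zeta\le0,\\
&(\zeta^2+\eps)\Psi'>2\zeta(1+\Psi)&&\text{for }0\le\zeta\le1 .
\end{aligned}
\end{equation}
Define
\[
w=(1+\Psi(\zeta))\,\eta-\zeta^2-\eps=(1+\Psi)(\eta-Z),\qquad Z=\frac{\zeta^2+\eps}{1+\Psi}.
\]
For $\zeta\le0$ we have $Z-\zeta^2=(\eps-\zeta^2\Psi)/(1+\Psi)\in(0,\eps)$. For $\zeta\ge0$, \eqref{eq:Psi} gives $Z'<0$, so $0<Z<\eps$. This proves the inclusions in \eqref{eq:goal}.

Next, $\dot w=(1+\Psi)\dot\eta+(1-\zeta^2)(\Psi'\eta-2\zeta)$. Suppose that $\eta\ge Z$, so that $b>0$ and $\zeta>-1$. By \eqref{eq:eta} and \eqref{eq:Psi},
\[
\begin{aligned}
&\dot w\ge(1-\zeta^2)(\Psi'Z-2|\zeta|\Psi)>0&&\text{if }\zeta\le0,\\
&\dot w\ge(1-\zeta^2)(\Psi'Z-2\zeta)>0&&\text{if }0\le\zeta<1 .
\end{aligned}
\]
If $\zeta=1$, then $\dot w=(1+\Psi)\dot\eta>0$ unless $\eta=1$, that is, unless $\x=\bm0$.

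2. We need a $C^1$ version of Newman's rational approximation of $|\zeta|$ \cite{newman}, which we obtain by Stenger's quadrature method \cite{stenger}. We have
\[
\zeta|\zeta|=\frac2\pi\int_{\mathbb{R}}\frac{\zeta^3e^v}{\zeta^2+e^{2v}}\,dv .
\]
In the strip $|\operatorname{Im}v|\le\pi/4$ we have $|\zeta^2+e^{2v}|\ge\max\{\zeta^2,|e^{2v}|\}$. So the integrand and its $\zeta$-derivative are holomorphic there and are $O(e^{-|\operatorname{Re}v|})$, uniformly for $\zeta\in[-5,1]$. For such functions the trapezoidal rule with step $h\le1$ has error $O(e^{-\pi^2/(2h)})$ \cite[Theorem 5.1]{tw}. Take $h=k^{-1/2}$ and keep the nodes $jh$ with $|j|\le k$; the other nodes contribute $O(e^{-\sqrt k})$.

Since $\zeta_-^2=(\zeta^2-\zeta|\zeta|)/2$, we obtain a rational function $Z_0$ of degree $O(k)$, with positive denominator, such that
\[
|Z_0-\zeta_-^2|<\eps\quad\text{and}\quad|Z_0'+2\zeta_-|<\eps\quad\text{on }[-5,1],\qquad\text{where }\eps=Ce^{-\sqrt k}.
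\]
Put $Z=Z_0+\eps(2-\zeta)$ and $w=\eta-Z(\zeta)$. Then $0<Z-\zeta_-^2<8\eps$, which gives the inclusions in \eqref{eq:goal}. Moreover $Z'+2\zeta_-<0$ and $\dot w=\dot b-(Z'+2\zeta_-)(1-\zeta^2)$. By \eqref{eq:eta}, this is positive on $\{b>0\}\setminus\{\bm0\}$.
\end{proof}

\begin{remark}
The exponent $4$ is attained in every dimension. Append to \eqref{eq:lem} the equations $\dot x_i=-x_i$ for $3\le i\le n$ and the constraint $h_2=\sum_{i\ge3}x_i^2<1$. The switching point persists, with $\y=e^\xi(x_3,\dots,x_n)$. If $w$ is the polynomial above, then $1-w\,(1-h_2)$ shows that $\Omega\times\{h_2<1\}$ is a Lyapunov estimate, and its error is $O(k^{-4})$.
\end{remark}

After clearing the denominator, the set in the second part of Theorem \ref{thm:lem} is described within $\cX$ by one polynomial inequality of degree at most $k$. It is also invariant under all perturbations. Thus the bound $k^{-4}$ comes neither from the shape of $\cR$ nor from invariance. It comes from requiring the polynomial itself to decrease along trajectories. For this system, the passage to invariant sets and rational Lyapunov functions proposed in \cite{valmorbida} lowers the degree needed for error $\eps$ from order $\eps^{-1/4}$ to $O(\log^2(1/\eps))$.

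\section{Conclusion}
\label{sec:con}
One nondegenerate switch of the worst-case perturbation on the boundary limits all polynomial Lyapunov estimates to the rate $k^{-4}$, up to a logarithmic factor in dimensions above two. On a planar repelling cycle with such a switch, the semi-definite program of \cite{xue} is limited to $k^{-2}$, uniformly in its gain. Both exponents are attained by cubic systems.

Three questions remain open. The two exponents are attained on different systems, and we do not know the exact order of $E_k$ for Example \ref{ex:cycle}, which lies between $k^{-4}$ and $k^{-2}$. We have not shown that the minimizers of the program attain $k^{-2}$ when the multipliers have degree $O(k)$. Finally, we do not know whether the logarithm in Theorem \ref{thm:lyap} can be removed.

\begin{thebibliography}{99}
\bibitem{jungers} A. A. Ahmadi and R. M. Jungers, \emph{Lower bounds on complexity of Lyapunov functions for switched linear systems}, Nonlinear Anal. Hybrid Syst., 21 (2016).
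\bibitem{akp} A. A. Ahmadi, M. Krstic, and P. A. Parrilo, \emph{A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function}, in Proc. IEEE Conference on Decision and Control, 2011.
\bibitem{bg} Yu. A. Brudnyi and M. I. Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR-Izv., 7 (1973).
\bibitem{camilli} F. Camilli, L. Gr\"une, and F. Wirth, \emph{A generalization of Zubov's method to perturbed systems}, SIAM J. Control Optim., 40 (2001).
\bibitem{deklerk} E. de Klerk and M. Laurent, \emph{Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube}, arXiv:1804.05524, 2018.
\bibitem{df} H. Donnelly and C. Fefferman, \emph{Nodal sets of eigenfunctions on Riemannian manifolds}, Invent. Math., 93 (1988).
\bibitem{grune} L. Gr\"une and H. Zidani, \emph{Zubov's equation for state-constrained perturbed nonlinear systems}, Math. Control Relat. Fields, 5 (2015).
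\bibitem{jones} M. Jones and M. M. Peet, \emph{Converse Lyapunov functions and converging inner approximations to maximal regions of attraction of nonlinear systems}, arXiv:2103.12825, 2021.
\bibitem{korda} M. Korda, D. Henrion, and C. N. Jones, \emph{Convergence rates of moment-sum-of-squares hierarchies for optimal control problems}, Systems Control Lett., 100 (2017).
\bibitem{mason} P. Mason, U. Boscain, and Y. Chitour, \emph{Common polynomial Lyapunov functions for linear switched systems}, SIAM J. Control Optim., 45 (2006).
\bibitem{newman} D. J. Newman, \emph{Rational approximation to $|x|$}, Michigan Math. J., 11 (1964).
\bibitem{putinar} M. Putinar, \emph{Positive polynomials on compact semi-algebraic sets}, Indiana Univ. Math. J., 42 (1993).
\bibitem{ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{schlosser} C. Schlosser, M. Tacchi, and A. Lazarev, \emph{Convergence rates for the moment-SoS hierarchy}, arXiv:2402.00436, 2024.
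\bibitem{stenger} F. Stenger, \emph{Numerical Methods Based on Sinc and Analytic Functions}, Springer, 1993.
\bibitem{stengle} G. Stengle, \emph{Complexity estimates for the Schm\"udgen Positivstellensatz}, J. Complexity, 12 (1996).
\bibitem{tan} W. Tan and A. Packard, \emph{Stability region analysis using polynomial and composite polynomial Lyapunov functions and sum-of-squares programming}, IEEE Trans. Automat. Control, 53 (2008).
\bibitem{tw} L. N. Trefethen and J. A. C. Weideman, \emph{The exponentially convergent trapezoidal rule}, SIAM Rev., 56 (2014).
\bibitem{valmorbida} G. Valmorbida and J. Anderson, \emph{Region of attraction estimation using invariant sets and rational Lyapunov functions}, Automatica, 75 (2017).
\bibitem{vannelli} A. Vannelli and M. Vidyasagar, \emph{Maximal Lyapunov functions and domains of attraction for autonomous nonlinear systems}, Automatica, 21 (1985).
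\bibitem{xue} B. Xue, Q. Wang, N. Zhan, S. Wang, and Z. She, \emph{Synthesizing robust domains of attraction for state-constrained perturbed polynomial systems}, arXiv:1812.10588.
\bibitem{zhao} Y. Zhao, T. Zhao, and T. Gan, \emph{Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity}, arXiv:2612.03890, 2026.
\end{thebibliography}

\end{document}
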